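# Decentralized KL-UCB over Arbitrary Networks: Exact Regret Constants and the Price of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that face the same multi-armed bandit and know nothing about the network joining them. Zhu, Mulle, Smith, Koppel and Liu showed that, on a fixed undirected graph, agent $i$ can reduce the single-agent KL-UCB regret constant $C$ to about $3C/(2|\mathcal N_i|)$, where $\mathcal N_i$ is its neighborhood. We give a fully decentralized algorithm that attains the optimal constant $C/N$ for every agent of every strongly connected directed graph, in expectation and almost surely. This is a special case of a bound for arbitrary time-varying networks with unbounded delays and outages, and that bound cannot be uniformly improved without knowledge of the network. For every network, we also determine exactly which vectors of individual regret constants are attainable when the network is known. The smallest worst-case factor that can be lost by not knowing it is exactly $N/(2\sqrt N-1)$. The lower bounds concern Bernoulli rewards, and a second algorithm makes all the results tight for arbitrary bounded rewards.

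## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly chooses among $M$ arms with unknown means $\mu_1\ge\dots\ge\mu_M$. For rewards in $[0,1]$, KL-UCB [3] has regret at most $(C+o(1))\log T$, where

$$C=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k;\mu_1)},\qquad \Delta_k=\mu_1-\mu_k,\tag{1}$$

and $d$ is the Bernoulli Kullback–Leibler divergence. For Bernoulli rewards this constant is optimal [2]. A team of $N$ agents can at best divide it among its members.

Zhu et al. [1] asked how much of this gain is available to *fully decentralized* agents, which are given no network size, labels or spectral information. Their main theorem gives agent $i$ of a fixed connected undirected graph the constant $3(1+\varsigma_i)C/(2|\mathcal N_i|)$, where $\varsigma_i>0$ is a parameter and $\mathcal N_i$ includes $i$. On a cycle, this exceeds $C/2$ however large the team is. For directed graphs they obtain a UCB1-type bound that does not depend on the graph, and leave a network-dependent gain open. Real links may also fail or deliver late. This leads to the following question:

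*What is the best individual regret on an arbitrary communication network, and how closely can agents approach it without knowing the network?*

We answer both parts with exact constants.

**Technical Challenges:** Pooling samples does not by itself divide the exploration evenly. An agent can explore less only by relying on others, whose samples may reach it very late. It cannot tell whether an outage is about to begin, and exploration postponed until an outage must be repeated by every agent. On such networks the agents' counters also need not stay within a constant of each other, as the analysis in [1] requires.

**Contributions:** We associate with each network two effective sizes $1\le\underline\nu\le\overline\nu\le N$.

1. One fully decentralized algorithm gives every agent of every connected network the constant $(1-(\underline\nu-1)/\overline\nu)C$ (Theorem 1). On a fixed strongly connected graph this is $C/N$, and messages of $O(M)$ numbers suffice (Corollary 1).
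2. For every network, we characterize the attainable vectors of regret constants. The best constant for the worst agent is $C/\underline\nu$ (Theorem 2).
3. The guarantee of Theorem 1 cannot be uniformly improved without knowledge of the network. The optimal competitive ratio against algorithms that have this knowledge is $N/(2\sqrt N-1)$ (Theorem 3).
4. All these results hold with the Burnetas–Katehakis constant [4] in place of $C$, and are then tight for all bounded rewards (Theorem 4).

**Related Work:** The consensus algorithms of [5, 6] use global information about the graph. The optimal constant for the *total* regret is attained by Wang et al. [7], where a leader does all the exploration, and by Newton, Ganesh and Reeve [8], where the arms are partitioned among the agents in advance. Choosing a leader at random would equalize expected regrets, but would leave the whole cost to one agent in each run.

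Individual regret with leading term $O(\sum_k\log T/(N\Delta_k))$ is known for fixed undirected or complete graphs [9, 10, 11], without the optimal constant. These papers also give communication or finite-time guarantees that our asymptotic bounds do not subsume. Random link failures and delays are treated in [12], and fixed directed graphs with known $N$ in [13]. The value of knowing the graph was studied for a different online learning model in [14], and free riding on other learners in [15]. We know of no earlier exact regret characterization for arbitrary networks, or of the exact cost of not knowing them.

Several of our tools are borrowed. The two-case decision rule follows [1], and sampling targets with forced exploration follow [18]. Random tags [17] and causal pasts [16] are standard in distributed computing. The indices are those of [3, 19], the treatment of the optimal arm follows [20, Chapter 10], and the change of measure follows [21].

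## 2 Problem Formulation

There are $N$ agents and $M\ge2$ arms. Arm $k$ has a law $F_k$ on $[0,1]$ with mean $\mu_k$. The $n$th pull of arm $k$ by agent $i$ returns $Y_{i,k}(n)\sim F_k$, and all these variables are independent. In each round $t=1,2,\dots$, agent $i$ pulls an arm $a_i(t)$, observes its reward, broadcasts a message, and then receives messages. Let $n_{i,k}(t)$ count its pulls of arm $k$ in the first $t$ rounds. Its regret is

$$R_i(T)=\sum_k\Delta_k\,\mathbf E\,n_{i,k}(T).$$

A *network* $\mathbb G$ is any deterministic set of deliveries $(j,s)\to(i,t)$ with $j\ne i$ and $1\le s\le t$. Such a delivery means that the round-$s$ broadcast of $j$ reaches $i$ at the end of round $t$. A fixed directed graph is the network with deliveries $(j,t)\to(i,t)$ for all arcs $(j,i)$ and all $t$.

A *chain* is a sequence of deliveries in which each recipient sends the next delivery in a strictly later round. For $j\ne i$, let $\tau_{ij}(t)$ be the largest $s$ such that some chain starts at $(j,s)$ and reaches $i$ by round $t$. Set it to $0$ if there is no such chain, and set $\tau_{ii}(t)=t$. We call $\mathbb G$ *connected* if $\tau_{ij}(t)\to\infty$ for all $i,j$. No rate is required.

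Write $\ell(t)=\log(1+t)$ and define

$$\alpha_{ij}(t)=\frac{\ell(\tau_{ij}(t))}{\ell(t)},\qquad \nu_i(t)=\sum_{j}\alpha_{ij}(t)\in[1,N].$$

The lower and upper *effective sizes* of $\mathbb G$ are

$$\underline\nu=\min_i\liminf_{t\to\infty}\nu_i(t),\qquad \overline\nu=\min_i\limsup_{t\to\infty}\nu_i(t).\tag{2}$$

Both equal $N$ on a fixed strongly connected graph.

An agent's actions and messages are functions of its random seed, its own rewards and the messages it has received. An algorithm is *consistent* on $\mathbb G$ for a class of laws if $R_i(T)=o(T^a)$ for all $i$, all $a>0$ and all instances from that class. Throughout, $x/0=\infty$ and $x/\infty=0$ for $0\le x<\infty$.

## 3 Algorithms

Both algorithms use the following quantities.

**Records and tables:** Each agent privately draws a uniform tag from $[0,1]$. The tags are almost surely distinct. The *record* of agent $j$ with stamp $s$ consists of:

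- its tag and the stamp $s$;
- its count $n_{j,k}(s)$ and sample mean for each arm $k$;
- the numbers $\nu_j(s-1)$ and $N_j(s-1)$.

Each agent keeps a *table* with the latest record it has seen for each tag, and $N_j(t)$ is the size of $j$'s table after round $t$. We set $\nu_j(0)=N_j(0)=1$.

When whole tables are broadcast, induction on $t$ shows that $i$ holds the record of $j$ with stamp $\tau_{ij}(t)$, and holds none if $\tau_{ij}(t)=0$. Agent $i$ can therefore compute $\nu_i(t)$.

**Pooled counter and estimate:** Let $m_{i,k}(t)=\sum_jn_{j,k}(\tau_{ij}(t))$, and let $z_{i,k}(t)$ be the mean of these $m_{i,k}(t)$ rewards. Both are computed from the table. Put $z_i^*(t)=\max_kz_{i,k}(t)$.

**Divergence:** For a law $F$ on $[0,1]$ and $q\in[0,1]$, let

$$K(F;q)=\inf\{\mathrm{KL}(F\|G):G\text{ is a law on }[0,1]\text{ with mean at least }q\}.$$

Let $p$ be the mean of $F$. If $p\ge q$, then $K(F;q)=0$. If $p\le q$, data processing and Pinsker's inequality give

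$$K(F;q)\ge K(\mathrm{Ber}(p);q)=d(p;q)\ge2(q-p)^2.\tag{3}$$

**Index and quota:** Each algorithm specifies an estimated law $\hat F_{i,k}(t)$. Each agent also uses a *share* $b_i(t)\ge0$, specified with the theorems. For $t\ge M$, put $Q(t)=\ell(t)+3\log\ell(t)$ and define the index and the quota by

$$
\begin{aligned}
u_{i,k}(t)&=\sup\{q\in[0,1]:m_{i,k}(t)K(\hat F_{i,k}(t);q)\le Q(t)\},\\
\phi_{i,k}(t)&=\max\Big\{\sqrt{\ell(t)},\ \min\Big\{\ell(t)^2,\ \frac{b_i(t)\,\ell(t)}{K(\hat F_{i,k}(t);z_i^*(t))}\Big\}\Big\}.
\end{aligned}\tag{4}
$$

### 3.1 Decentralized KL-UCB

Algorithm 1 takes $\hat F_{i,k}(t)=\mathrm{Ber}(z_{i,k}(t))$.

**Initialization:** In rounds $t=1,\dots,M$, agent $i$ pulls arm $t$ and performs steps 2 and 3 below.

In round $t+1$, for $t\ge M$, it proceeds as follows.

1. **Decision Making:** Let $\mathcal A_i(t)=\{k:n_{i,k}(t)<\phi_{i,k}(t)\}$.
   - (a) If $\mathcal A_i(t)=\emptyset$, pull an arm maximizing $u_{i,k}(t)$.
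   - (b) Otherwise, pull any arm of $\mathcal A_i(t)$.
2. **Transmission:** Refresh the agent's own record and broadcast the table.
3. **Updating:** Merge the received records into the table, keeping the largest stamp for each tag.

**Key Design Ideas:** About $\log t/d(\mu_k;\mu_1)$ samples are needed to rule out arm $k$ at time $t$. Case (b) makes agent $i$ supply a fraction $b_i(t)$ of them, whether or not it needs them itself. An old record of $j$ therefore still contains a predictable number of samples. Case (a) makes up any shortfall.

Our default share divides the work by the smallest effective size that anyone reports:

$$b_i(t)=\begin{cases}0&\text{if some record in the table reports a table size below }N_i(t),\\[2pt] 1\big/\displaystyle\min_{j:\tau_{ij}(t)\ge1}\nu_j(\tau_{ij}(t)-1)&\text{otherwise.}\end{cases}\tag{5}$$

The first line lets an agent rely on a group that cannot hear it and must explore anyway. The rule uses only the local table.

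#### 3.1.1 Results

**Theorem 1.** *Let $\mathbb G$ be any connected network, and let all agents run Algorithm 1 with the shares (5). For all reward laws on $[0,1]$ and every agent $i$,*

$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\Big(1-\frac{\underline\nu-1}{\overline\nu}\Big)C.$$

*The same bound holds almost surely with $\sum_k\Delta_kn_{i,k}(T)$ in place of $R_i(T)$. If $\mathbb G$ is not connected, both bounds hold with right-hand side $C$.*

A *source component* of a directed graph is a strongly connected component that no arc enters from outside.

**Corollary 1.** *On any fixed directed graph, the same algorithm satisfies*

$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\begin{cases}C/|S|&\text{if }i\text{ lies in a source component }S,\\0&\text{otherwise,}\end{cases}$$

*and the corresponding almost sure bound holds. For Bernoulli rewards, $R_i(T)/\log T$ converges to the right-hand side. These statements also hold for a variant that broadcasts only one record, of $2M+4$ numbers, per round.*

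**Remark 1.** On a connected undirected graph, Corollary 1 improves the constant in [1, Theorem 1] by the factor $3(1+\varsigma_i)N/(2|\mathcal N_i|)$. This exceeds $3/2$ on a complete graph and $N/2$ on a cycle. The corollary also gives the optimal gain on directed graphs. As in [1], agents exchange counts and averages rather than raw samples. Each agent stores $O(NM)$ numbers, compared with $O(M)$ in [1]. □

**Lower Bound:** The converse below allows unlimited messages and complete knowledge of $\mathbb G$. For a fixed instance with $C>0$ and a given algorithm, write

$$\Gamma(\mathbb G)=\max_i\limsup_{T\to\infty}\frac{R_i(T)}{C\log T}.$$

**Theorem 2.** *Let $\mathbb G$ be any network and let $c\in[0,\infty)^N$. Consider the condition*

$$\liminf_{t\to\infty}\sum_jc_j\alpha_{ij}(t)\ge1\quad\text{for every }i.\tag{6}$$

*(a) If (6) holds, Algorithm 1 with $b_i(t)\equiv c_i$ satisfies $\limsup_TR_i(T)/\log T\le c_iC$ for all $i$ and all instances.*

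*(b) Suppose an algorithm is consistent on $\mathbb G$ for Bernoulli laws and satisfies these $N$ bounds on one Bernoulli instance with $C>0$. Then (6) holds.*

*In particular, on such an instance the least value of $\Gamma(\mathbb G)$ among consistent algorithms is $1/\underline\nu$.*

**Remark 2.** The algorithm of Theorem 1 thus attains the optimal $\Gamma(\mathbb G)$ whenever $\underline\nu=\overline\nu$. In particular, the constant $C/N$ is attainable for all agents if and only if $\tau_{ij}(t)=t^{1-o(1)}$ for all $i,j$, and then it is attained without knowing the network. One example is a strongly connected graph whose links work only in rounds $2^{r^2}$, $r=1,2,\dots$. If instead $\tau_{ij}(t)=t^{\eta+o(1)}$ for all $j\ne i$, with $0<\eta<1$, the same algorithm attains the optimal constant $C/(1+(N-1)\eta)$. □

When $\underline\nu<\overline\nu$, knowledge of the network can help. Call an algorithm *oblivious* if it uses the same local rules on every $N$-agent network. It may use $N$, agent labels and shared randomness, so every fully decentralized algorithm is oblivious.

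**Theorem 3.** *Fix $N\ge2$ and a Bernoulli instance with $C>0$. In (a) and (b), consider any oblivious algorithm that is consistent for Bernoulli laws on every connected network.*

*(a) Let $1<x<y\le N$. If $\Gamma(\mathbb G)\le b$ on every connected network with $\underline\nu=\overline\nu=y$, then some connected network with $\underline\nu=x$ and $\overline\nu=y$ has $\Gamma(\mathbb G)\ge1-b(x-1)$.*

*(b) Some connected network has $\underline\nu\,\Gamma(\mathbb G)\ge N/(2\sqrt N-1)$.*

*(c) Algorithm 1 with the fully decentralized shares $b_i(t)=1/(2\sqrt{N_i(t)}-1)$ has $\underline\nu\,\Gamma(\mathbb G)\le N/(2\sqrt N-1)$ on every network.*

**Remark 3.** With $b=1/y$, part (a) gives exactly the factor in Theorem 1. The cases $x=1$ and $x=y$ are covered by Theorem 2. Hence no consistent oblivious algorithm has a guarantee in terms of $(\underline\nu,\overline\nu)$ that is everywhere as good as Theorem 1 and somewhere better.

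By Theorem 2, $\underline\nu\,\Gamma(\mathbb G)$ is the ratio to the best algorithm designed for $\mathbb G$. Parts (b) and (c) therefore show that the optimal competitive ratio is $N/(2\sqrt N-1)$. □

**Proof Sketch of Theorem 1:** Measure samples of arm $k$ in units of $\log t/d(\mu_k;\mu_1)$. Asymptotically, every share lies between $1/\overline\nu$ and $1/\underline\nu$. The record of $j$ then brings agent $i$ at least $\alpha_{ij}(t)/\overline\nu$ units, so the other agents together bring at least $(\underline\nu-1)/\overline\nu$. Case (a) stops choosing arm $k$ when the pooled count reaches one unit. Case (b) asks for at most $1/\underline\nu$ units of the agent's own.

### 3.2 Decentralized Empirical KL-UCB

Algorithm 2 adds a histogram for each arm to each record. An agent with $n\ge1$ rewards from an arm rounds them up to multiples of $1/\lceil\ell(n)\rceil$ and reports the bin counts. To do so it retains its own rewards. The law $\hat F_{i,k}(t)$ is the empirical law of the $m_{i,k}(t)$ rounded rewards in the table. Everything else is unchanged, including the unrounded means $z_{i,k}(t)$. A record now has $O(M\log t)$ numbers.

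#### 3.2.1 Results

**Theorem 4.** *Apart from the record size, Theorems 1–3 and Corollary 1 hold for Algorithm 2 with $C$ replaced by*

$$C^*=\sum_{k:\Delta_k>0}\frac{\Delta_k}{K(F_k;\mu_1)}$$

*and with the class of Bernoulli laws replaced by the class of all laws on $[0,1]$.*

By (3), $C^*\le C$.

## 4 Analysis

We treat both algorithms together. Let $F_k^\circ=\mathrm{Ber}(\mu_k)$ for Algorithm 1 and $F_k^\circ=F_k$ for Algorithm 2. Put $d_k=K(F_k^\circ;\mu_1)$. In this section, $C$ denotes $\sum_{k:\Delta_k>0}\Delta_k/d_k$, and "the class" means the Bernoulli laws or all laws on $[0,1]$, respectively.

### Preliminary results

We use the following published facts. Let $\hat F_n$ and $\hat\mu_n$ be the empirical law and mean of $n$ independent samples from a law $F$ on $[0,1]$ with mean $\mu$. Let $a,\delta>0$.

- **(F1)** Hoeffding [24]: $\mathbf P(|\hat\mu_n-\mu|>\delta)\le2e^{-2n\delta^2}$ and $\mathbf P(\hat\mu_n\le\mu,\ nd(\hat\mu_n;\mu)\ge a)\le e^{-a}$.
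- **(F2)** Massart [25]: the distribution functions of $\hat F_n$ and $F$ differ somewhere by more than $\delta$ with probability at most $2e^{-2n\delta^2}$.
- **(F3)** Honda and Takemura [22], also proved in [23]: for $0<q<1$, $K(F;q)=\max_{0\le\lambda\le1}\int\log g_\lambda\,dF$, where $g_\lambda(x)=1-\lambda(x-q)/(1-q)$.
- **(F4)** Garivier et al. [23]: if $0<\mu<1$, then $\mathbf P(nK(\hat F_n;\mu)\ge a)\le e(2n+1)e^{-a}$.

In [23], $K$ is defined with a strict constraint on the mean. Lemma 1(a) shows that this makes no difference for $q<1$. Let $W$ denote the Wasserstein distance, that is, the $L^1$ distance between distribution functions.

**Lemma 1.** *Let $F$ be a law on $[0,1]$.*

*(a) If $0\le q\le q'<1$, then $0\le K(F;q')-K(F;q)\le\log\frac{1-q}{1-q'}$. In particular, $K(F;\cdot)$ is finite and continuous on $[0,1)$.*

*(b) If $\epsilon>0$, $q<1$ and $F$ has mean at most $q-\epsilon$, then $K(F;q)\ge K(F;q-\epsilon)+2\epsilon^3$.*

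*(c) For $0<q<1$, the map $K(\cdot\,;q)$ is $W$-continuous.*

**Proof of Lemma 1:** Let $G$ have mean at least $q$.

(a) Mix $G$, with weight $w=(1-q')/(1-q)$, with the point mass at $1$. The mixture has mean at least $q'$, and the divergence from $F$ increases by at most $\log(1/w)$. Monotonicity is immediate, and $K(F;0)=0$ gives finiteness.

(b) The law $(1-\epsilon)G+\epsilon F$ has mean at least $q-\epsilon$. Convexity of KL gives $K(F;q-\epsilon)\le(1-\epsilon)K(F;q)$. By (3), $\epsilon K(F;q)\ge2\epsilon^3$.

(c) For $0<\delta<1$ we have $g_{(1-\delta)\lambda}=\delta+(1-\delta)g_\lambda$ and $g_\lambda\ge0$. Restricting (F3) to $\lambda\le1-\delta$ therefore changes the maximum by at most $-\log(1-\delta)$, uniformly in $F$. For these $\lambda$, the function $\log g_\lambda$ is $1/(\delta(1-q))$-Lipschitz, so the restricted maximum is $W$-Lipschitz. Thus $K(\cdot\,;q)$ is a uniform limit of continuous functions. ∎

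### Accuracy of the pooled estimates

Fix an arm $k$ with $\Delta_k>0$ and a number $0<\epsilon<\Delta_k/2$. Put

$$d_-=(1-\epsilon)K(F_k^\circ;\mu_1-\epsilon),\qquad d_+=(1+\epsilon)K(F_k^\circ;\min\{1,\mu_1+\epsilon\}).$$

Then $0<d_-<d_+\le\infty$, and $1/d_\pm\to1/d_k$ as $\epsilon\to0$. The limit follows from Lemma 1(a) if $\mu_1<1$, and from (3) if $\mu_1=1$.

For a nonzero vector $v$ of $N$ nonnegative integers, let $|v|=\sum_jv_j$. Let $\hat\mu_l(v)$ and $\hat F_l(v)$ be the mean and estimated law that the algorithm would form from the first $v_j$ rewards of each agent $j$ on arm $l$. Every pooled estimate has this form, with $|v|$ equal to the pooled count. There are at most $(h+1)^N$ vectors with $|v|=h$, so a union bound over $v$ handles the adaptivity of the sampling.

**Lemma 2.** *There is a random variable $L\ge0$ with $\mathbf EL^4<\infty$ such that, for all agents $j$, arms $l$ and rounds $t\ge M$:*

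*(a) if $m_{j,l}(t)>L$, then $|z_{j,l}(t)-\mu_l|\le\epsilon$;*

*(b) if $m_{j,k}(t)>L$, then $d_-\le K(\hat F_{j,k}(t);q)\le d_+$ for all $q\in[0,1]$ with $|q-\mu_1|\le\epsilon$.*

**Proof of Lemma 2:** By Lemma 1(c) and monotonicity in $q$, there is $\delta>0$ such that every law within $W$-distance $2\delta$ of $F_k^\circ$ satisfies the inequalities in (b). The upper inequality is trivial when $\mu_1+\epsilon\ge1$, since then $d_+=\infty$.

Call $v$ *bad* if $W(\hat F_k(v),F_k^\circ)>2\delta$ or if $|\hat\mu_l(v)-\mu_l|>\epsilon$ for some $l$. Let $L$ be the supremum of $|v|$ over bad vectors, or $0$ if there are none.

In Algorithm 1, $W(\hat F_k(v),F_k^\circ)=|\hat\mu_k(v)-\mu_k|$. In Algorithm 2, rounding moves the empirical law in $W$-distance by at most

$$\frac1{|v|}\sum_{j:v_j>0}\frac{v_j}{\ell(v_j)}\le\frac N{\ell(|v|)},$$

because $n/\ell(n)$ is increasing. This is at most $\delta$ for large $|v|$. By (F1) and (F2), for all large $h$ the probability that some $v$ with $|v|=h$ is bad is at most

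$$(h+1)^N\big(2e^{-2h\delta^2}+2Me^{-2h\epsilon^2}\big).$$

Hence $L$ has an exponential tail. ∎

**Lemma 3.** *Let $B_i$ be the number of rounds $t\ge M$ with $u_{i,1}(t)<\mu_1-\epsilon$. Then $\mathbf EB_i<\infty$.*

**Proof of Lemma 3:** If $\mu_1=1$, then $u_{i,1}(t)=1$ almost surely. Suppose $\mu_1<1$.

If $u_{i,1}(t)<\mu_1-\epsilon$, then $|v|K(\hat F_1(v);\mu_1-\epsilon)>Q(t)>0$ for some $v$. In particular, $\hat F_1(v)$ has mean below $\mu_1-\epsilon$, and Lemma 1(b) gives

$$|v|K(\hat F_1(v);\mu_1)\ge Q(t)+2\epsilon^3|v|.$$

For Algorithm 1, apply (F1) to this event. For Algorithm 2, apply (F4), noting from (F3) that rounding upward cannot increase $K$. In both cases,

$$\mathbf P(u_{i,1}(t)<\mu_1-\epsilon)\le e^{-Q(t)}\sum_{h\ge1}(h+1)^Ne(2h+1)e^{-2\epsilon^3h}.$$

The series is finite, and $e^{-Q(t)}=1/((1+t)\ell(t)^3)$ is summable in $t$. ∎

### Division of the exploration

**Lemma 4.** *There is $t_0$, depending only on $M$, such that for every agent $j$ and every $t\ge t_0$, some round $s\in[M,t]$ satisfies $\ell(s)\ge\ell(t)-1$ and $n_{j,l}(t)\ge\phi_{j,l}(s)$ for all arms $l$.*

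**Proof of Lemma 4:** For $s\in[M,t]$, all quotas are at most $\ell(t)^2$. If $\mathcal A_j(s)\ne\emptyset$, the next pull increases a positive counter that is below $\ell(t)^2$. This can happen for at most $M\ell(t)^2$ values of $s$.

Choose $t_0\ge2M$ so that $t/2>M\ell(t)^2$ for all $t\ge t_0$. Then some integer $s\in[t/2,t]$ has $\mathcal A_j(s)=\emptyset$. For this $s$ we have $n_{j,l}(t)\ge n_{j,l}(s)\ge\phi_{j,l}(s)$ and $\ell(s)\ge\ell(t)-\log2$. ∎

All our upper bounds follow from the next lemma.

**Lemma 5.** *On any network, let the shares be deterministic and bounded. Put $\underline b_j=\liminf_tb_j(t)$ and*

$$\gamma_i=\max\Big\{\limsup_{t\to\infty}b_i(t),\ 1-\liminf_{t\to\infty}\sum_{j\ne i}\underline b_j\alpha_{ij}(t)\Big\}.\tag{7}$$

*For every arm $k$ with $\Delta_k>0$,*

$$\limsup_{T\to\infty}\frac{\mathbf En_{i,k}(T)}{\log T}\le\frac{\gamma_i}{d_k},\qquad \limsup_{T\to\infty}\frac{n_{i,k}(T)}{\log T}\le\frac{\gamma_i}{d_k}\quad\text{almost surely}.$$

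*Consequently, $\limsup_TR_i(T)/\log T\le\gamma_iC$.*

**Proof of Lemma 5:** Take $\epsilon$, $d_\pm$, $L$ and $B_i$ as above. Let $\beta_j=\max\{\underline b_j-\epsilon,0\}$ and $\beta=\sum_j\beta_j$. Choose a deterministic $t_1\ge t_0$ such that, for all $t\ge t_1$ and all $j$,

$$b_j(t)\ge\beta_j,\qquad b_i(t)\le\gamma_i+\epsilon,\qquad \ell(t)\ge\frac{\beta_j}{d_+},\qquad \sum_{j'\ne i}\beta_{j'}\alpha_{ij'}(t)\ge1-\gamma_i-N\epsilon.\tag{8}$$

Set $\Lambda=\ell(t_1)+L^2+2$, so that $\mathbf E\Lambda^2<\infty$. The three parts below hold on each sample path with $L<\infty$.

**Part I: the quotas are accurate.** Suppose $\ell(t)\ge\Lambda$. Then $t\ge t_1$, and Lemma 4 gives

$$m_{j,l}(t)\ge n_{j,l}(t)\ge\sqrt{\ell(t)-1}>L\quad\text{for all }j,l.$$

By Lemma 2, $|z_j^*(t)-\mu_1|\le\epsilon$, and hence

$$d_-\le K(\hat F_{j,k}(t);z_j^*(t))\le d_+\quad\text{for all }j.\tag{9}$$

**Part II: the other agents supply their shares.** We claim that, for all $j$ and all $t\ge0$,

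$$n_{j,k}(t)\ge\beta_j(\ell(t)-\Lambda-1)/d_+.$$

This is trivial if $\ell(t)\le\Lambda+1$. Otherwise, the round $s$ in Lemma 4 has $\ell(s)\ge\Lambda$. Then (4), (8) and (9) give $n_{j,k}(t)\ge\phi_{j,k}(s)\ge\beta_j\ell(s)/d_+$, which proves the claim.

Apply the claim at the times $\tau_{ij}(t)$ and sum over $j\ne i$. By (8), for $t\ge t_1$,

$$m_{i,k}(t)-n_{i,k}(t)\ge\frac{(1-\gamma_i-N\epsilon)\ell(t)-\beta(\Lambda+1)}{d_+}.\tag{10}$$

**Part III: the pulls of agent $i$.** Define

$$\kappa=\frac{\gamma_i+N\epsilon}{d_-}+\frac1{d_-}-\frac1{d_+},$$

$$\Phi(T)=\kappa\,\ell(T)+\sqrt{\ell(T)}+\frac{3\log\ell(T)}{d_-}+\Lambda^2+\frac{(4+\beta)(\Lambda+1)}{d_-}.$$

Consider any $t\in[M,T-1]$ with $a_i(t+1)=k$ and $u_{i,1}(t)\ge\mu_1-\epsilon$. We show that $n_{i,k}(t)\le\Phi(T)$.

Suppose first that the pull is made in case (b), so that $n_{i,k}(t)<\phi_{i,k}(t)$. If $\ell(t)<\Lambda$, the quota is at most $\Lambda^2$. Otherwise, (8) and (9) bound it by $\sqrt{\ell(t)}+(\gamma_i+\epsilon)\ell(t)/d_-$. Both bounds are at most $\Phi(T)$.

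Suppose next that the pull is made in case (a). Then $u_{i,k}(t)\ge\mu_1-\epsilon$, so Lemma 1(a) gives

$$m_{i,k}(t)K(\hat F_{i,k}(t);\mu_1-\epsilon)\le Q(t).$$

By Lemma 2(b), either $m_{i,k}(t)\le L$ or $m_{i,k}(t)\le Q(t)/d_-$. If $\ell(t)<\Lambda$, this yields $n_{i,k}(t)\le L+4\Lambda/d_-\le\Phi(T)$. Otherwise, Part I excludes the first alternative, and (10) yields

$$n_{i,k}(t)\le\frac{Q(t)}{d_-}-\frac{(1-\gamma_i-N\epsilon)\ell(t)-\beta(\Lambda+1)}{d_+}\le\Phi(T).$$

Apart from the initial pull, at most $B_i$ pulls of arm $k$ are not of the kind just considered. Looking at the last pull of that kind, if there is one, we obtain

$$n_{i,k}(T)\le\Phi(T)+1+B_i.$$

The variables $\Lambda^2$ and $B_i$ are integrable and do not depend on $T$. Both upper limits in the lemma are therefore at most $\kappa$. Finally, $\kappa\to\gamma_i/d_k$ as $\epsilon\to0$ along a sequence. ∎

This proof uses the network only through the stamps of the records held. It remains valid for any forwarding rule with deterministic stamps, if $\tau_{ij}(t)$ is read as the stamp of the record of $j$ held by $i$.

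### Preparation for the lower bounds

**Lemma 6.** *If an algorithm is consistent on $\mathbb G$ for the class, then for every instance from the class and every agent $i$,*

$$\liminf_{t\to\infty}\frac1{\ell(t)}\sum_jR_j(\tau_{ij}(t))\ge C.$$

**Proof of Lemma 6:** We may assume $\mu_1<1$, since otherwise $C=0$. Fix $k$ with $\Delta_k>0$, and let $\epsilon>0$. By Lemma 1(a), the class contains a law $G$ with mean $\mu'>\mu_1$ and $\mathrm{KL}(F_k\|G)\le d_k+\epsilon$. Primes will refer to the instance in which $F_k$ is replaced by $G$.

Fix $t$ and let $\mathcal P=\{(j,s):1\le s\le\tau_{ij}(t)\}$. This set is deterministic. It also has the following closure property: if $(j,s)\in\mathcal P$ and $(j',s')\to(j,t')$ is a delivery with $t'<s$, then $(j',s')\in\mathcal P$. This is immediate when $j=i$ or $j'=i$. Otherwise, prepend the delivery to a chain defining $\tau_{ij}(t)$.

Let $H$ list all the random seeds, followed by the rewards observed at the pairs in $\mathcal P$, ordered by round and then by agent. By closure and induction on $s$, each action $a_j(s)$ with $(j,s)\in\mathcal P$ is a function of the entries of $H$ that precede its reward. Given those entries, the reward has the law of the chosen arm. The chain rule therefore gives

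$$\mathrm{KL}(\mathbf P_H\|\mathbf P'_H)=\mathrm{KL}(F_k\|G)\sum_j\mathbf En_{j,k}(\tau_{ij}(t)).$$

The event $E=\{n_{i,k}(t)\le t/2\}$ is determined by $H$. By Markov's inequality and consistency,

$$\mathbf P(E)\ge1-\frac{2R_i(t)}{t\Delta_k}\to1,\qquad \mathbf P'(E)\le\frac{2R_i'(t)}{t(\mu'-\mu_1)}\le t^{-1+o(1)}.$$

Data processing and the inequality $d(p;q)\ge p\log(1/q)-\log2$ give $\mathrm{KL}(\mathbf P_H\|\mathbf P'_H)\ge(1-o(1))\ell(t)$. Hence

$$\liminf_{t\to\infty}\frac1{\ell(t)}\sum_j\mathbf En_{j,k}(\tau_{ij}(t))\ge\frac1{d_k+\epsilon}.$$

Let $\epsilon\to0$, multiply by $\Delta_k$, and sum over $k$. ∎

We now prove the results of Section 3.

**Proof of Theorem 1:** The shares (5) lie in $[0,1]$ and are almost surely determined by the network. Lemma 5 therefore applies, with $\gamma_i\le1$ on every network.

Suppose $\mathbb G$ is connected. Eventually every table has $N$ records. All stamps tend to infinity, so eventually every record held reports table size $N$. From then on the second line of (5) applies, with the minimum taken over all agents. Using $\tau_{ij}(t)\to\infty$ again, (2) gives

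$$\frac1{\overline\nu}\le\liminf_tb_i(t)\le\limsup_tb_i(t)\le\frac1{\underline\nu}\quad\text{for all }i.$$

Since $\sum_{j\ne i}\alpha_{ij}(t)=\nu_i(t)-1$, we obtain

$$\gamma_i\le\max\Big\{\frac1{\underline\nu},\ 1-\frac{\underline\nu-1}{\overline\nu}\Big\}=1-\frac{\underline\nu-1}{\overline\nu},$$

where the equality uses $\overline\nu\ge\underline\nu\ge1$. ∎

**Proof of Corollary 1:** Let $V_i$ consist of $i$ and all agents with a directed path to $i$. Then $\tau_{ij}(t)\ge t-N$ for $j\in V_i$, and $\tau_{ij}(t)=0$ otherwise. So $\nu_i(t)\to|V_i|$, and eventually $N_i(t)=|V_i|$.

If $i$ lies in a source component $S$, then $V_j=S$ for all $j\in S$. Thus $b_j(t)\to1/|S|$ for all $j\in S$, and (7) gives $\gamma_i=1/|S|$.

Otherwise, $V_i$ strictly contains a source component $S$, so eventually $b_i(t)=0$. Moreover, $\sum_{j\in S}\underline b_j\alpha_{ij}(t)\to1$, and hence $\gamma_i=0$.

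For an instance from the class and a source component $S$, Lemma 6 gives $\sum_{j\in S}R_j(T)\ge(C-o(1))\log T$. Combined with the upper bounds, this forces $R_i(T)/\log T\to C/|S|$ for every $i\in S$.

For the one-record variant, each agent keeps its known tags in a queue. In each round it broadcasts the current record of the first tag and moves that tag to the back. Newly received tags join the back in increasing order. Every known tag is broadcast at least once in any $N$ consecutive rounds, so $i$ eventually holds stamps of at least $t-N^2$ for all $j\in V_i$. Conditional on the relative order of the tags, the stamps and shares are deterministic. The argument above applies to each of the finitely many orders. ∎

**Proof of Theorem 2:** (a) Since $\alpha_{ii}(t)=1$, condition (6) makes $\gamma_i=c_i$ in (7). Apply Lemma 5.

(b) For every $\epsilon>0$ there is a constant $A$ such that $R_j(s)\le(c_j+\epsilon)C\ell(s)+A$ for all $j$ and all $s\ge0$. Substituting this into Lemma 6 gives $\liminf_t\sum_jc_j\alpha_{ij}(t)\ge1-N\epsilon$. Let $\epsilon\to0$.

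When all $c_j$ have a common value $c$, condition (6) reads $c\,\underline\nu\ge1$. This proves the last assertion. ∎

**Proof of Theorem 3:** (a) The construction waits until the algorithm has settled to its rate $b$, interrupts communication, and repeats this indefinitely.

Let $\theta$ be a nondecreasing, unbounded, integer-valued function with $\theta(0)=0$ and $\theta(t)\le t$. Define $\mathbb G_\theta$ to have the deliveries $(j,\theta(t))\to(i,t)$ for all $j\ne i$ and all $t$ with $\theta(t)>\theta(t-1)$. Any chain that arrives by round $t$ starts no later than $\theta(t)$, and a direct delivery attains this value when it is positive. Hence $\tau_{ij}(t)=\theta(t)$ for $j\ne i$. The network is connected, and

$$\nu_i(t)=1+(N-1)\frac{\ell(\theta(t))}{\ell(t)}.$$

Put $\xi=(x-1)/(N-1)$ and $\eta=(y-1)/(N-1)$, so that $0<\xi<\eta\le1$. Start with $\theta_0(t)=\lceil t^\eta\rceil$ and $e_0=0$.

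Suppose $\theta_{r-1}$ has been defined and equals $\theta_0$ after round $e_{r-1}$. Both effective sizes of $\mathbb G_{\theta_{r-1}}$ equal $y$. By hypothesis, we can choose $s_r>e_{r-1}+1$ so large that, on this network,

$$R_j(\theta_0(s_r))\le(b+1/r)\,C\,\ell(\theta_0(s_r))\quad\text{for all }j.\tag{11}$$

Set $e_r=\lceil s_r^{\eta/\xi}\rceil$. Let $\theta_r$ equal the constant $\theta_0(s_r)$ on $[s_r,e_r]$, and let it equal $\theta_{r-1}$ elsewhere. Let $\theta$ be the pointwise limit of the $\theta_r$. It is nondecreasing and unbounded.

Outside the intervals $[s_r,e_r]$, the ratio $\ell(\theta(t))/\ell(t)$ tends to $\eta$. On $[s_r,e_r]$ it decreases from $\eta+o(1)$ to $\xi+o(1)$. Thus $\mathbb G_\theta$ has $\underline\nu=x$ and $\overline\nu=y$.

The networks $\mathbb G_\theta$ and $\mathbb G_{\theta_{r-1}}$ have the same deliveries through round $s_r$. Since the algorithm is oblivious and $\theta_0(s_r)\le s_r$, inequality (11) holds on $\mathbb G_\theta$ for every $r$. The algorithm is consistent on $\mathbb G_\theta$, so Lemma 6 along the rounds $t=e_r$ gives

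$$
\begin{aligned}
R_i(e_r)&\ge(C-o(1))\ell(e_r)-(N-1)(b+1/r)\,C\,\ell(\theta_0(s_r))\\
&=\big(1-b(N-1)\xi-o(1)\big)\,C\,\ell(e_r).
\end{aligned}
$$

Since $(N-1)\xi=x-1$, this proves (a).

(b) Put $b=1/(2\sqrt N-1)$, so that $1+b=2b\sqrt N$. If some connected network with $\underline\nu=N$ has $\Gamma(\mathbb G)>b$, we are done. Otherwise, apply (a) with $y=N$ and $x=\sqrt N$. It gives a connected network with

$$\underline\nu\,\Gamma(\mathbb G)\ge\sqrt N\,(1+b-b\sqrt N)=bN.$$

(c) Keep the same $b$. The table size $N_i(t)$ is nondecreasing and at least $\nu_i(t)$, so it is eventually a constant $h_i\in[\underline\nu,N]$. Every share is at least $b$. By (7),

$$\underline\nu\,\gamma_i\le\max\Big\{\frac{h_i}{2\sqrt{h_i}-1},\ \underline\nu\,(1+b-b\underline\nu)\Big\}.$$

The function $h/(2\sqrt h-1)$ is nondecreasing for $h\ge1$, so the first term is at most $bN$. The second is a concave quadratic in $\underline\nu$ with maximum $(1+b)^2/(4b)=bN$. Lemma 5 completes the proof. ∎

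**Proof of Theorem 4:** Every argument in this section covers Algorithm 2 and the class of all laws on $[0,1]$. In that case $d_k=K(F_k;\mu_1)$, so the constant $C$ of this section is $C^*$. ∎

## 5 Conclusion

Agents with no global information can divide the optimal logarithmic regret equally on every network where any algorithm can, including all fixed strongly connected graphs. On a general network, the attainable constants are exactly those satisfying (6). The optimal worst-case cost of not knowing the network is a factor of $N/(2\sqrt N-1)$.

These results are asymptotic for a fixed instance and network, and they assume a common round counter. We have not optimized the lower-order terms or evaluated the algorithms numerically. Sharp finite-time bounds, and the same guarantees with memory independent of $N$, remain open.
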